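# PoolPred: Learning a Learning Algorithm from a Single Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed to learn the map from a training set to its trained model. A learner holds one pool of $N$ examples and may run a black-box training algorithm on subsets of it. It must then predict the parameters that the algorithm would return on $n$ unseen examples. To compete with a class of $e^K$ predictors, guarantees that count independent datasets require $N$ of order $nK$. We show that the two costs add when the predictors are stable, as Lipschitz mean-pooling networks are. If replacing one example moves each predictor by at most $\beta$, the minimax squared error is

$$\Theta\Big(\beta^2\min\Big\{n,\ \frac{KnN}{(N-n)^2}\Big\}\Big)\qquad\text{for all }N>n.$$

The upper bound extends to arbitrary training algorithms, at the price of a constant times the approximation error of the class. For any fixed relative accuracy, $O(n+K)$ examples and polynomially many retrainings suffice. The proof rests on an exchange inequality, which compares what is learned by adding a test example to the pool with what is learned by adding an unrelated example.

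## 1 Introduction

> *Can retraining on subsets of one dataset reveal what a learning algorithm will do on new data? Do thousands of overlapping subsets count as thousands of observations, or as one? How much larger than a training set must the pool be?*

These questions underlie ModelPred (Zeng et al., 2021). That framework fits a set network to pairs of training subsets and trained parameters, and then applies it to datasets containing unseen points. Its authors study the expressive power of such networks and leave learnability open.

The difficulty is dependence. A pool of $2n$ examples has exponentially many subsets of size $n$, but holds only two disjoint ones. Standard generalization bounds therefore assign it an effective sample size of two. Without further structure this pessimism is justified, since a single unseen example may determine the trained model.

The structure we use is stability. If replacing an example moves the output by at most $\beta$, typically $O(1/n)$, then models trained on two independent datasets are within mean squared distance $n\beta^2$. One retraining thus achieves error $n\beta^2$ while ignoring the new data altogether. To explain *how the model depends on its data*, a predictor must go below this scale. We call squared error $\varepsilon n\beta^2$ *relative error* $\varepsilon$.

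We make four contributions.

**#1: Learnability from one pool.** For any training algorithm and any class of $e^K$ stable predictors, a pool of $N\ge 2n$ examples gives relative estimation error $O(K/N)$ (Theorem 1). Counting disjoint datasets gives the rate $Kn/N$, which is larger by a factor of $n$.

**#2: The optimal sample complexity.** A matching lower bound holds for every $N>n$ (Theorem 2). The pool size needed for small relative error $\varepsilon$ is

$$N=n+\Theta\big(\sqrt{nK/\varepsilon}+K/\varepsilon\big).$$

When $K/\varepsilon=o(n)$, a pool of $(1+o(1))n$ examples is enough.

**#3: Polynomially many retrainings.** For fixed $\varepsilon$, sample complexity $O(n+K)$ is attained with polynomially many subsets, chosen without looking at the data (Theorem 3).

**#4: Applications.** We obtain guarantees relative to DeepSets networks and for dataset addition. We also show that fitting the observed retrainings, even exactly, does not ensure the optimal rate.

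The results concern the numbers of examples and retrainings. Our prediction rule solves an exponentially large convex program, and we do not claim computational efficiency.

## 2 Approach

### 2.1 Preliminaries

A *learning algorithm* is a measurable, permutation-invariant map $\mathcal A:\mathcal Z^n\to\Theta\subset\mathbb R^p$. Parameters are stored in finite precision, so $\Theta$ is a known finite set. No bound depends on $\Theta$ or $p$, and bounded real outputs can be handled by arbitrarily fine rounding. Norms are Euclidean, logarithms are natural, and $c,C$ denote positive absolute constants.

**Definition 1 ($\beta$-stability).** A permutation-invariant map $h:\mathcal Z^n\to\Theta$ is *$\beta$-stable* if $\|h(S)-h(S')\|\le\beta$ whenever $S$ and $S'$ differ in one example.

We fix $K\ge1$ and a class $\mathcal H$ of at most $e^K$ measurable $\beta$-stable predictors.

### 2.2 Algorithm

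#### 2.2.1 Problem Formulation

The pool $D\sim P^N$ and the test set $S\sim P^n$ are independent, with $N>n$. The learner knows $\mathcal H$, but neither $P$ nor $\mathcal A$. A *retraining* reveals $\mathcal A(T)$ for an $n$-subset $T$ of $D$. The learner then sees the contents of $S$ and outputs $\widehat{\mathcal A}(S)$. It never trains on an example of $S$. We write

$$R(\widehat{\mathcal A})=\mathbb E\|\widehat{\mathcal A}(S)-\mathcal A(S)\|^2,\qquad \mathrm{opt}=\min_{h\in\mathcal H}R(h),$$

where the expectation includes the pool and any randomness of the learner.

#### 2.2.2 Algorithm Details

Let $M=N+n$. A *table* is a map from the $n$-subsets of $[M]$ to $\Theta$. For a table $a$ and an $n$-subset $U$, let $a|_{U^c}$ be the entries indexed by sets disjoint from $U$. A *rule* $\psi$ maps each pair $(U,a|_{U^c})$ to a point of the convex hull of $\Theta$. PoolPred has two phases.

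**Offline Training.** Retrain on every $n$-subset of $D$ and store the results. Theorem 3 replaces this phase with a smaller design.

**Online Estimation.** Given $S$:

1. Shuffle the examples of $D$ and $S$ uniformly into a list $\omega_1,\dots,\omega_M$. Let $U_0$ be the positions occupied by $S$.
2. Tabulate each $h\in\mathcal H$ on this list, writing $h(U)$ for $h(\omega_U)$.
3. Choose a rule $\psi$ that minimizes
$$\max_{a,\,h}\ \operatorname*{avg}_{U}\Big[\|\psi(U,a|_{U^c})-h(U)\|^2-2\|a(U)-h(U)\|^2\Big],\tag{1}$$
where $a$ ranges over all tables and $h$ over $\mathcal H$. Break ties by a fixed convention that depends only on the tables from step 2.
4. Evaluate $\psi$ at $U_0$ and the stored retrainings.

Step 3 optimizes worst-case performance over all ways of splitting the same examples into a pool and a test set. It makes no calls to $\mathcal A$. The resulting predictor need not belong to $\mathcal H$.

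## 3 Characterization of Learnability from One Pool

Our main result assumes stability only of the comparison class. The algorithm $\mathcal A$ may be nonconvex, discontinuous or unstable.

**Theorem 1.** *For every $P$, every $\mathcal A$ and every $h\in\mathcal H$, PoolPred satisfies*

$$\mathbb E\|\widehat{\mathcal A}(S)-h(S)\|^2\le 2R(h)+111\,\beta^2\frac{KnN}{(N-n)^2}.\tag{2}$$

*Consequently,*

$$R(\widehat{\mathcal A})\le 6\,\mathrm{opt}+222\,\beta^2\frac{KnN}{(N-n)^2}.$$

The proof starts with the test set inside the pool, where prediction is easy, and moves it out one example at a time. The cost of each move is controlled by two quantities: the information carried by one more pool example, and the reduction in error that this example brings. Both telescope over pool sizes, so averaging over the pool size bounds the total cost. Only exchangeability is used, so the theorem also covers a random split of a fixed benchmark.

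To state optimality, let $R^*(n,N,K,\beta)$ be the largest value, over classes $\mathcal H$ as above, of $\inf_{\widehat{\mathcal A}}\sup_{P,\ \mathcal A\in\mathcal H}R(\widehat{\mathcal A})$.

**Theorem 2.** *For all $N>n\ge1$ and $K\ge1$,*

$$c\,\beta^2\min\Big\{n,\frac{KnN}{(N-n)^2}\Big\}\le R^*(n,N,K,\beta)\le111\,\beta^2\min\Big\{n,\frac{KnN}{(N-n)^2}\Big\}.$$

*The lower bound holds for scalar outputs and known $P$, even if the learner may retrain on subsets of every size.*

For $\varepsilon<c$, solving $KN/(N-n)^2\asymp\varepsilon$ gives the sample complexity in contribution #2. In particular, the worst-case relative error tends to zero exactly when $N-n\gg\sqrt{nK}+K$.

We next limit the number of retrainings.

**Theorem 3.** *Let $r\ge1$ be an integer and let $N\ge20r(n+K)$. There is a learner that retrains on at most $(20r(n+K))^{7r}$ subsets, whose indices are chosen independently of the data, and achieves*

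$$R(\widehat{\mathcal A})\le50\,\mathrm{opt}+C\,n\beta^2/r$$

*for every $P$ and $\mathcal A$.*

Finally, both the stability assumption and the choice of prediction rule matter.

**Proposition 4.**

*(a) Without stability, some class of at most $e^K$ algorithms with values in $\{-1,0,1\}$ has minimax risk at least $c\min\{1,Kn/N\}$.*

*(b) Let $N=2n$ and $K\le n$. For some $P$, some $\beta$-stable class and some $\mathcal A$ in it, a learner that always returns a member agreeing with $\mathcal A$ on every subset of $D$ can have risk at least $c\beta^2K^2$.*

*(c) Let $N=2n$ and $\log(2q)\le n/8$. For some $P$, some $\beta$-stable class with $K=O(\log 2q)$ and some $\mathcal A$ in it, the following holds with probability at least $1/4$. A member with risk $n\beta^2/8$ agrees with $\mathcal A$ on all of $q$ uniformly random $n$-subsets of $D$.*

In (b) and (c), PoolPred has risk $O(\beta^2K)$.

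## 4 Applications

*Can one compete with the best set network?*

**DeepSets.** Consider the predictors $h_w(S)=\rho_w\big(\frac1n\sum_{z\in S}\phi_w(z)\big)$ with weights $w\in[-1,1]^W$ (Zaheer et al., 2017). Assume that $\|\phi_w\|\le1$, that $\rho_w$ is $G$-Lipschitz, and that $\|h_w(S)-h_{w'}(S)\|\le B\|w-w'\|_\infty$. For $N\ge2n$, one can achieve

$$R(\widehat{\mathcal A})\le12\inf_wR(h_w)+C\,\frac{G^2\,W\log(3+BN/G)}{nN}.$$

To see this, take a grid of $\lceil BN/G\rceil$ values per weight and round the outputs to accuracy $G/N$. The resulting class approximates every $h_w$ within $2G/N$. It has $\beta\le3G/n$, and we may take $K=W\log(3+BN/G)$ in Theorem 1. The estimation term is below the fluctuation scale $G^2/n$ once the pool has more examples than the network has weights, up to the logarithm and a constant.

*What if only some of the examples are new?*

**Dataset Addition.** Suppose $S$ consists of $j\ge1$ fresh examples and $n-j$ pool examples whose indices do not depend on the data. Condition on the latter. Then apply Theorem 1 to functions of the remaining $j$ arguments, with a pool of size $N-n+j$. This gives

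$$R(\widehat{\mathcal A})\le6\,\mathrm{opt}+222\,\beta^2\frac{Kj(N-n+j)}{(N-n)^2}.$$

For $N\ge2n$, each unseen example contributes $O(\beta^2K/N)$ to the bound.

## 5 Related Work

**Predicting the Outcome of Training.** Datamodels (Ilyas et al., 2022), their harmonic analysis (Saunshi et al., 2023), and the deletion scheme of Gunn (2026) concern subsets of a fixed pool. ModelPred reads the contents of the examples so that it can leave the pool. Its gradient bounds, like the later rates of Siegel et al. (2026), concern approximation, which corresponds to $\mathrm{opt}$ in our theorems. We bound the estimation term.

**Learning from Datasets.** Meta-learning bounds (Baxter, 2000; Maurer, 2005) and recent analyses of DeepSets estimators (arXiv:2612.21119) treat each dataset as one observation. On overlapping subsets, the empirical risk is a U-statistic. The general bounds of Hoeffding (1963) and Clémençon et al. (2016) then have effective sample size $\lfloor N/n\rfloor$. Classical subsampling theory likewise assumes $n/N\to0$ (Politis and Romano, 1994), and the same ratio limits black-box tests of stability (Kim and Barber, 2021). We know of no earlier guarantee with effective sample size $N$ for general stable set functions. Definition 1 is the parameter version of uniform stability (Bousquet and Elisseeff, 2002).

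**Information-Theoretic Prediction.** Optimizing a rule over all splits follows the one-inclusion idea of Haussler, Littlestone and Warmuth (1994). Charging Bayesian errors to information gain goes back to Haussler, Kearns and Schapire (1994). Averaging over the number of revealed examples also appears in the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The new step here is Lemma 5, which controls a nonlinear function of $n$ unseen examples at once. Theorem 3 also uses the decomposition of Hoeffding (1948) and a Taylor truncation in the spirit of higher-order influence functions.

## 6 Conclusion

Relative to a stable class, learning a learning algorithm requires one dataset plus $\Theta(\sqrt{nK/\varepsilon}+K/\varepsilon)$ further examples. Overlapping subsets are therefore much more informative than a count of disjoint datasets suggests.

Two questions remain open. One is whether the rate of Theorem 1 can be reached with a number of retrainings that is polynomial in $1/\varepsilon$ as well as in $n$ and $K$. The other is for which classes the rule (1) has an efficient substitute.

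## Appendix A: Proofs

Throughout, $L=N-n$.

### A.1 Theorem 1

**Reduction to a prior.** We show that, for every list $\omega$, the minimum of (1) is at most $111\beta^2KnN/L^2$. This suffices. Indeed, $U_0$ is uniform and independent of $\omega$, and each $\omega_U$ has the law of $S$. Substituting $a(U)=\mathcal A(\omega_U)$ and taking expectations gives (2). The second assertion follows from $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$.

Fix $\omega$. Rules form a compact convex set, the payoff in (1) is continuous and convex in the rule, and there are finitely many pairs $(a,h)$. By the minimax theorem, it is enough to find a good rule for each joint distribution of $(a,h)$. Fix such a distribution, and put

$$\eta^2=\operatorname*{avg}_U\mathbb E\|a(U)-h(U)\|^2.$$

For $X\subseteq[M]$, let $\mathcal F_X$ be the $\sigma$-algebra generated by the entries $a(T)$ with $T\subseteq X$. Define

$$V(X,T)=\mathbb E\big\|h(T)-\mathbb E[h(T)\mid\mathcal F_X]\big\|^2.$$

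Say that $(X,T)$ has *type* $(m,t)$ if $|X|=m$, $|T|=n$ and $|X\cap T|=t$. For $n\le m\le N$ and $0\le t\le n$, let $\Phi(m,t)$ be the average of $V$ over pairs of this type.

When $T\subseteq X$, the value $a(T)$ is $\mathcal F_X$-measurable. Hence

$$\Phi(m,n)\le\eta^2.\tag{3}$$

The rule $\psi=\mathbb E[h(U)\mid\mathcal F_{U^c}]$ has mean squared error $\Phi(N,0)$. It therefore remains to prove

$$\Phi(N,0)\le2\eta^2+111\,\beta^2KnN/L^2.\tag{4}$$

Let $I_m$ be the average of the mutual information $I(h;\mathcal F_X)$ over sets of size $m$, and let $\iota_m=I_m-I_{m-1}$. The $\sigma$-algebras increase with $X$, and $h$ has entropy at most $K$. Thus

$$\iota_m\ge0,\qquad\sum_{m=n+1}^N\iota_m\le K.\tag{5}$$

The entropy of $a$ plays no role, which is why $\mathcal A$ can be arbitrary.

**Lemma 5 (exchange inequality).** *Let $n<m\le N$ and $0\le t<n$, and set $\delta(m,t)=\Phi(m-1,t)-\Phi(m,t)$. Then $\delta(m,t)\ge0$, and*

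$$\Phi(m,t)-\Phi(m,t+1)\le2\beta\sqrt{2\,\delta(m,t)\,\iota_m}+2\beta^2\iota_m,\tag{6}$$

$$\Phi(m,t)-\Phi(m,t+1)\le2\beta\sqrt{\Phi(m,t)}.\tag{7}$$

*Proof.* Independently of $(a,h)$, choose uniformly a configuration $(X,Q,i,j)$ such that

- $|X|=m-1$, $|Q|=n-1$ and $|X\cap Q|=t$;
- $i$ and $j$ are distinct indices outside $X\cup Q$.

There are $N-m+t+2\ge2$ indices outside $X\cup Q$, so this is possible. Put

$$X^+=X\cup\{i\},\qquad T=Q\cup\{i\},\qquad T'=Q\cup\{j\}.$$

The pairs $(X,T)$ and $(X,T')$ both have type $(m-1,t)$. The pair $(X^+,T)$ has type $(m,t+1)$, and $(X^+,T')$ has type $(m,t)$. By permutation symmetry, each pair is uniform within its type.

For a fixed configuration, let $\Delta=\mathbb E[\,\cdot\mid\mathcal F_{X^+}]-\mathbb E[\,\cdot\mid\mathcal F_X]$. Write $\|\cdot\|_{L^2}$ for the root mean square norm over both $(a,h)$ and the configuration. Orthogonality of conditional expectations gives

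$$\|\Delta h(T)\|_{L^2}^2=\Phi(m-1,t)-\Phi(m,t+1),\qquad\|\Delta h(T')\|_{L^2}^2=\delta(m,t).\tag{8}$$

In particular, $\delta(m,t)\ge0$.

For a fixed configuration, $u=h(T)-h(T')$ is a function of $h$ alone, and $\|u\|\le\beta$. Let $\pi$ and $\pi^+$ be the conditional laws of $h$ given $\mathcal F_X$ and $\mathcal F_{X^+}$. Pinsker's inequality gives

$$\|\Delta u\|^2\le\beta^2\|\pi^+-\pi\|_1^2\le2\beta^2\,\mathrm{KL}(\pi^+\|\pi).$$

The expected divergence is $I(h;\mathcal F_{X^+})-I(h;\mathcal F_X)$, whose average over configurations is $\iota_m$. By the triangle inequality,

$$\|\Delta h(T)\|_{L^2}\le\sqrt{\delta(m,t)}+\beta\sqrt{2\iota_m}.$$

Squaring and subtracting the two identities in (8) proves (6).

The map $v\mapsto v-\mathbb E[v\mid\mathcal F_{X^+}]$ is an $L^2$ contraction. Applying it to $h(T')=h(T)-u$ gives $\sqrt{\Phi(m,t)}\le\sqrt{\Phi(m,t+1)}+\beta$. Now (7) follows from $x^2-y^2\le2x(x-y)$. ∎

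**Averaging over the pool size.** For $1\le s\le L$, let $w_s=(2s-1)/L^2$. These weights sum to one. Define

$$\Psi_t=\sum_{s=1}^Lw_s\,\Phi(n+s,t).$$

For $t<n$, summation by parts gives

$$\Psi_t=\Phi(N,t)+\sum_{s=2}^L\frac{(s-1)^2}{L^2}\,\delta(n+s,t).\tag{9}$$

Thus $\Phi(N,0)\le\Psi_0$. Also $\Psi_n\le\eta^2$ by (3).

We bound $\Psi_t-\Psi_{t+1}$ term by term. By (7) and $w_1=L^{-2}$, the term $s=1$ contributes at most

$$2\beta w_1\sqrt{\Phi(n+1,t)}\le\frac{2\beta}{L}\sqrt{\Psi_t}.$$

For $s\ge2$, we have $w_s\le3(s-1)/L^2$ and $w_s\le2/L$. By (6), these terms contribute at most

$$\frac{6\sqrt2\,\beta}{L}\sum_{s=2}^L\frac{s-1}{L}\sqrt{\delta(n+s,t)\,\iota_{n+s}}+\frac{4\beta^2}{L}\sum_{s=2}^L\iota_{n+s}\ \le\ \frac{6\sqrt2\,\beta}{L}\sqrt{K\Psi_t}+\frac{4\beta^2K}{L}.$$

The last step uses Cauchy–Schwarz, (9) and (5). Since $K\ge1$ and $2+6\sqrt2<10.5$,

$$\Psi_t-\Psi_{t+1}\le\frac{10.5\,\beta\sqrt K}{L}\sqrt{\Psi_t}+\frac{4\beta^2K}{L}.$$

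Let $Y^2=\max_t\Psi_t$. Sum this inequality from a maximizing index up to $n-1$ to obtain

$$Y^2\le\eta^2+\frac{10.5\,\beta\sqrt K\,n}{L}\,Y+\frac{4\beta^2Kn}{L}.$$

Using $bY\le(b^2+Y^2)/2$, we conclude that

$$\Phi(N,0)\le Y^2\le2\eta^2+\beta^2K\,\frac{111n^2+8nL}{L^2}.$$

Since $n^2+nL=nN$, this proves (4). ∎

### A.2 Theorem 2

**Upper bound.** Apply (2) with $h=\mathcal A$. Alternatively, return the model trained on the first $n$ pool examples. By the inequality of Efron and Stein (1981), its risk is $2\,\mathbb E\|\mathcal A-\mathbb E\mathcal A\|^2\le n\beta^2$. Take the better of the two learners.

**Lower bound.** Let $P$ give mass $\mu$ to each of $k\le\min\{K,1/\mu\}$ symbols, and the remaining mass to a dummy symbol. Let $x_j(T)$ count the occurrences of symbol $j$ in $T$. For a threshold $\tau\ge0$ and signs $\sigma\in\{\pm1\}^k$, define on datasets of any size

$$\mathcal A_\sigma(T)=\frac\beta2\sum_{j=1}^k\sigma_j\,(x_j(T)-\tau)_+.$$

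A replacement changes at most two counts, each by one. So these $2^k\le e^K$ algorithms are $\beta$-stable.

Choose $\sigma$ uniformly. If $x_j(D)\le\tau$, then no retraining depends on $\sigma_j$. Even after all other signs are revealed, these hidden signs remain independent and uniform. The average risk of any learner is therefore at least the expected conditional variance

$$\frac{\beta^2k}{4}\,\Pr[Y\le\tau]\ \mathbb E(X-\tau)_+^2,\qquad X\sim\mathrm{Bin}(n,\mu),\quad Y\sim\mathrm{Bin}(N,\mu).\tag{10}$$

Fix a sufficiently small absolute constant $\gamma\in(0,1)$.

*Case $L\ge\gamma n$.* Take $\mu=1/(2N)$, $\tau=0$ and $k=\min\{\lfloor K\rfloor,2N\}$. Then $\Pr[Y=0]\ge1/2$ and $\mathbb EX^2\ge n/(2N)$. So (10) is at least $c\beta^2\min\{Kn/N,n\}$. This suffices because $N/L\le1+1/\gamma$.

*Case $L<\gamma n$.* Take $\mu=\min\{1/2,n/L^2\}$, $\tau=n\mu$ and $k=\lfloor\min\{K,1/\mu\}\rfloor$. Since $n>L/\gamma\ge1/\gamma$, we have $\tau\ge1/(2\gamma)$. Both binomials have variance at least $\tau/2$. Moreover, $\mathbb EX=\tau$ and $\mathbb EY-\tau=L\mu\le\sqrt\tau$.

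By the Berry–Esseen theorem, their normal approximations have error $O(\sqrt\gamma)$. For small $\gamma$, this gives

$$\Pr[Y\le\tau]\ge\tfrac1{20},\qquad\Pr\big[X\ge\tau+\sqrt{\tau/2}\big]\ge\tfrac1{10}.$$

Hence (10) is at least $c\beta^2k\tau$. Finally, $k\tau\ge\frac14\min\{n,Kn^2/L^2\}$ and $N\le2n$. ∎

### A.3 Theorem 3

We construct a surrogate for $\mathcal A$ whose values on all subsets of a sub-pool are determined by few retrainings. We then apply Theorem 1 to the surrogate.

Take disjoint parts $D_0,D_1$ of the pool, of sizes

$$N_0=8(r+1)n,\qquad N_1=2n+\lceil rK\rceil.$$

Their total size is at most $20r(n+K)$. Let $h\in\mathcal H$ attain $\mathrm{opt}$.

**Hoeffding decomposition.** Write $\mathcal A=\sum_{d=0}^n\mathcal A_d$, where $\mathcal A_d(z)=\sum_{|B|=d}g_d(z_B)$. Each kernel $g_d$ is symmetric and has mean zero in each argument under $P$. Terms involving different sets of independent examples are orthogonal. Put $v_d=\mathbb E\|\mathcal A_d\|^2=\binom nd\mathbb E\|g_d\|^2$.

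For the corresponding decomposition of $h$, the Efron–Stein identity gives

$$\sum_dd\,\mathbb E\|h_d\|^2=\frac12\sum_{i=1}^n\mathbb E\|h(S)-h(S^{(i)})\|^2\le\frac{n\beta^2}2,$$

where $S^{(i)}$ has its $i$th example resampled. Writing $\mathcal A=(\mathcal A-h)+h$, we obtain

$$\sum_{d>r}v_d\le2\,\mathrm{opt}+\frac{n\beta^2}{r+1},\qquad\sum_{d\ge1}v_d\le2\,\mathrm{opt}+n\beta^2.\tag{11}$$

**The surrogate.** For a polynomial in $x$, let $\Lambda$ return the sum of its coefficients of degree at most $r$. Put $\lambda_{i,l}=\Lambda[x^i(1-x)^l]$. Then

- $\lambda_{i,l}=0$ if $i>r$;
- $\lambda_{i,l}=\mathbf 1[l=0]$ if $i+l\le r$;
- $|\lambda_{i,l}|\le\min\{2^l,(l+1)^r\}$ in all cases.

For ordered $n$-tuples $T$ and $F$, define

$$G(T,F)=\sum_{I\subseteq[n]}\lambda_{|I|,\,n-|I|}\ \mathcal A(T_I,F_{I^c}).$$

Draw $J=(r+1)(n+1)^{4r}$ tuples $F$ independently, each uniformly without replacement from $D_0$. Let $\widetilde{\mathcal A}(T)$ be the average of $G(T,F)$ over these tuples and over all orderings of $T$. It is permutation-invariant and takes values in a known finite set.

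Only terms with $|I|\le r$ occur. So the values of $\widetilde{\mathcal A}$ on all $n$-subsets of $D_1$ are determined by at most

$$J(n+1)^r(N_1+1)^r\le(20r(n+K))^{7r}$$

retrainings, each on an $n$-subset of $D$.

**Truncation error.** Let $\overline G(S)$ be the exact average of $G(S,F)$ over all ordered $n$-tuples of distinct positions in $D_0$. The Hoeffding decomposition gives the polynomial identity

$$\sum_Ix^{|I|}(1-x)^{n-|I|}\mathcal A(S_I,F_{I^c})=\sum_B\sum_{I\subseteq B}x^{|I|}(1-x)^{|B\setminus I|}\,g_{|B|}(S_I,F_{B\setminus I}).$$

Applying $\Lambda$ and averaging over $F$, we get

$$\overline G(S)=\sum_{i+l\le n}\lambda_{i,l}\,\frac{\binom{n-i}{l}}{\binom{N_0}{l}}\sum_{|I|=i}\ \sum_{E\subseteq D_0,\,|E|=l}g_{i+l}(S_I,E).$$

In particular, $\overline G$ is symmetric in $S$. The terms with $l=0$ sum to $\sum_{d\le r}\mathcal A_d(S)$. Every other nonzero term has $i\le r$, $l\ge1$ and $d=i+l>r$. By orthogonality, the mean square of the $(i,l)$ term is

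$$\lambda_{i,l}^2\binom dl\frac{\binom{n-i}{l}}{\binom{N_0}{l}}\,v_d\le4^l(r+1)^l\Big(\frac n{N_0}\Big)^lv_d=2^{-l}v_d.$$

These terms are orthogonal to each other and to every $\mathcal A_d(S)$. Summing over $l$ and $d$ gives

$$\mathbb E\|\overline G(S)-\mathcal A(S)\|^2\le2\sum_{d>r}v_d.\tag{12}$$

**Sampling error.** The coefficients defining $G$ sum to $\Lambda[1]=1$, and their absolute values sum to at most $(n+1)^{2r}$. Each tuple $(S_I,F_{I^c})$ has law $P^n$. Hence

$$\mathbb E\|G(S,F)-\mathbb E\mathcal A\|^2\le(n+1)^{4r}\sum_{d\ge1}v_d,$$

and averaging over the orderings of $S$ cannot increase the left side. Given $S$ and $D_0$, the surrogate is an average of $J$ independent terms with mean $\overline G(S)$. Therefore

$$\mathbb E\|\widetilde{\mathcal A}(S)-\overline G(S)\|^2\le\frac1{r+1}\sum_{d\ge1}v_d.$$

This error has conditional mean zero, so it is orthogonal to the error in (12). Together with (11), we obtain

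$$R(\widetilde{\mathcal A})\le5\,\mathrm{opt}+3n\beta^2/r.$$

**Applying Theorem 1.** Condition on $D_0$ and the sampled tuples. Run PoolPred for the algorithm $\widetilde{\mathcal A}$ on the independent pool $D_1$. Since $N_1\ge\max\{2n,rK\}$, inequality (2) gives

$$\mathbb E\|\widehat{\mathcal A}(S)-h(S)\|^2\le4R(\widetilde{\mathcal A})+4\,\mathrm{opt}+444\,n\beta^2/r.$$

Thus $R(\widehat{\mathcal A})\le50\,\mathrm{opt}+912\,n\beta^2/r$. ∎

### A.4 Proposition 4

For (a) and (b), use $k=\min\{\lfloor K\rfloor,2N\}$ symbols of mass $1/(2N)$ each, and a dummy symbol. Each of the $k$ symbols is absent from $D$ with probability at least $1/2$.

**(a)** Let $\mathcal A_\sigma(S)=\sigma_j$, where $j$ is the least non-dummy symbol in $S$, and let $\mathcal A_\sigma(S)=0$ if there is none. Such a symbol occurs with probability at least $c\min\{1,Kn/N\}$. Given $S$, it is absent from $D$ with probability at least $1/2$. For uniform $\sigma\in\{\pm1\}^k$, the conditional variance of the output is then one.

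**(b)** For $B\subseteq[k]$, let $h_B(S)=\beta\sum_{j\in B}x_j(S)$, and take $\mathcal A=h_\emptyset=0$. If $B$ is the set of symbols absent from $D$, then $h_B$ vanishes on every subset of $D$. However, $\mathbb E\,h_B(S)\ge\beta k/8$, so its risk is at least $\beta^2k^2/64$.

**(c)** Let $P$ be uniform on $\{\pm1\}^m$. The class consists of $\mathcal A=0$ and the functions $h_i(S)=\frac\beta2\big(\sum_{z\in S}z_i\big)_+$ for $i\le m$. Each $h_i$ is $\beta$-stable and has risk $n\beta^2/8$.

Put $b=\sqrt{8n\log(2q)}\le n$. By the standard lower bound on binomial tails, $\Pr[\sum_{z\in D}z_i\le-b]\ge(2q)^{-C}$. Take $m=\lceil(2q)^C\rceil$. Then some coordinate $i$ has pool sum at most $-b$ with probability at least $1-1/e$.

Fix such a coordinate. By Hoeffding's inequality for sampling without replacement, a random $n$-subset has positive sum with probability at most $e^{-b^2/(8n)}=1/(2q)$. So $h_i$ vanishes on all $q$ subsets with conditional probability at least $1/2$. The overall probability is at least $(1-1/e)/2>1/4$. ∎
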